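\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[3]

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ber}[1]{\textnormal{Ber}\left(#1\right)}
\newcommand{\av}[2]{\left\langle #1\right\rangle_{#2}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{The Poisson Channel with Side Information and Several Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time Poisson channel with peak power $A$ and $K\ge2$
receivers is considered. The receivers have the same gain and the same
dark current $\lambda$. They suffer from independent Poisson streams of
spurious counts, each of intensity $\mu$, which only the transmitter
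knows, noncausally. The common-message capacity is determined exactly in
two ranges. For $\mu\ge(2K+1)(A+\lambda)$ it is $1/K$ times the capacity
without spurious counts, and time sharing achieves the whole capacity
region with common and private messages. For $\mu\le(K-1)\lambda/10$ it
is given by a two-parameter formula and is achieved by matching one
codeword partially to all the streams. For all parameters, single-letter
upper and lower bounds are given that differ in one coefficient.
\end{abstract}

\section{Introduction}

A transmitter that knows the channel states in advance can choose its
codeword to suit them. For a discrete memoryless channel (DMC) with
independent and identically distributed states $S$ and output $Y$,
Gel'fand and Pinsker \cite{gp} showed that the capacity with such
noncausal channel-state information (CSI) is
\begin{equation}\label{eq:gp}
  \sup\; I(U;Y)-I(U;S),
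\end{equation}
where $U$ is an auxiliary random variable and the input depends on
$(U,S)$. On some channels this is as good as revealing the states to the
receiver. Examples are memories with defects \cite{kt} and Costa's
dirty-paper channel \cite{costa}. Bross, Lapidoth, and Wang \cite{blw}
added an optical example: on the peak-limited Poisson channel, spurious
counts that are known noncausally to the transmitter cost no capacity.

The problem is harder when one message must reach several receivers, each
with its own state, because a codeword that suits one state need not suit
another. Khisti, Erez, Lapidoth, and Wornell \cite{kelw} called this
``carbon copying onto dirty paper.'' They solved the noiseless binary
case with two receivers, and for the Gaussian channel they gave bounds
that meet in limiting regimes. Rini and Shamai \cite{rs} bounded the
Gaussian capacity to within a constant gap. For DMCs, layered schemes were
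given in \cite{ps} and \cite{nec}, and it was shown in \cite{nec} that
the direct extension of \eqref{eq:gp}, with a single auxiliary random
variable, can be suboptimal. Poisson channels with several receivers but
no states were studied in \cite{ltu}, \cite{kne}, and \cite{sw}.

Here we consider the channel of \cite{blw} with $K$ statistically
identical receivers whose spurious counts are independent Poisson
processes of intensity $\mu$. We ask how much of the benefit of the CSI
remains. We know of no earlier capacity result for this channel.

We first give upper and lower bounds that hold for all parameters. We then
determine the capacity in two ranges. When $\mu\ge(2K+1)(A+\lambda)$,
no code does better than serving the receivers one at a time, even if they
all want the same message. This holds exactly at finite $\mu$, and the
threshold is of the right order: the statement is false for
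$\mu<K(A+\lambda)/e$. When $\mu\le(K-1)\lambda/10$, it is optimal for all
the receivers to decode the same on-off codeword, and we give a formula
for the capacity. Between the two thresholds we do not determine the
capacity.

Our main contribution lies in the two converses. The difficulty is that
the signal counts may depend on the spurious counts in an arbitrary way.
In both converses we introduce a fictitious observer who sees a random
thinning of some of the counts, and we compare the relevant entropies with
that observer's. The comparison uses the Csisz\'ar sum identity \cite{ck},
of which a version for Poisson channels appears in \cite{sw}. Fictitious
receivers as a tool for converses were developed by Gohari and Nair
\cite{gn}.

Section~\ref{sec:prelim} collects facts about the Poisson channel and
about entropies of counts. Section~\ref{sec:bounds} describes the model
and proves the general bounds. Sections~\ref{sec:strong} and
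\ref{sec:weak} treat frequent and rare spurious counts, respectively.

\section{Preliminary: Poisson Channels and Entropies of Counts}
\label{sec:prelim}

Rates are in nats per second. We write
\begin{gather*}
  \ell(u)=u\ln u,\qquad f(a)=e^a-1-a,\qquad
  d(u\|v)=u\ln\frac uv-u+v,
\end{gather*}
and $\Ent(u)=\E\,\ell(u)-\ell(\E u)$ for a nonnegative random variable
$u$. We use the elementary facts
\begin{gather}
  d(u\|v)=\sup_a\{a(u-v)-vf(a)\},\label{eq:dual}\\
  d(u\|v)\ge(\sqrt u-\sqrt v)^2,\qquad
  d(u+w\|v+w)\le d(u\|v)\quad(w\ge0).\label{eq:dfacts}
\end{gather}
If $u'=\E[u|\mathcal F]$ and $v>0$ is $\mathcal F$-measurable, then
\begin{equation}\label{eq:pyth}
  \E\,\ell(u)-\E\,\ell(u')=\E\,d(u\|u')\le\E\,d(u\|v).
\end{equation}

\subsection{The Poisson Channel}

The input is a waveform $X$ on $[0,T]$ with $0\le x(t)\le A$, where $A>0$.
Given the input, the output $Z$ is a Poisson process of intensity
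$x(t)+\lambda$, where $\lambda\ge0$. Let $\hat\ell$ be the affine function
that agrees with $\ell$ at $\lambda$ and at $A+\lambda$, and let
\begin{equation*}
  g(z)=\hat\ell(z)-\ell(z),\qquad \lambda\le z\le A+\lambda .
\end{equation*}
The capacity is $C=\max_z g(z)$, and $I(X;Z)\le CT$ for every input law
\cite{kabanov,davis,wyner}. Let $b\in(\lambda,A+\lambda)$ be the
maximizer. Then $1+\ln b$ is the slope of $\hat\ell$, which is at least
$\ln(A+\lambda)$. Hence
\begin{equation}\label{eq:b}
  g(z)=C-d(z\|b),\qquad b\ge(A+\lambda)/e .
\end{equation}

\subsection{Entropies of Counts}

Fix $T$ and divide $[0,T]$ into $n$ slots of length $\Delta$, where $n$
runs through the powers of two. In this subsection and in the converses,
$o(1)$ refers to $\Delta\downarrow0$ with $T$ fixed.

An \emph{observation} is a sequence $O=(O_1,\dots,O_n)$ of random vectors
of a fixed dimension with nonnegative integer components. We require the
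sum $|O_i|$ of the components of $O_i$ to be stochastically dominated by a
Poisson variable whose mean is a fixed multiple of $\Delta$. With
$c_\Delta=1+\ln(1/\Delta)$, the \emph{normalized entropy} of $O$ is
\begin{equation*}
  h(O|M)=\frac1T\Big(H(O|M)-c_\Delta\sum_i\E|O_i|\Big).
\end{equation*}

A \emph{level} is a sequence $\cL=(\cL_1,\dots,\cL_n)$ of random
variables, where $\cL_i$ is what we condition on when we look at slot $i$.
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else.
The \emph{intensities} of $O$ at level $\cL$ are the components $r_j$ of
the random vector $\E[O_J|\cL_J,J]/\Delta$. We write $\av{\cdot}{\cL}$ for
the expectation of a function of intensities at level $\cL$, and we put
$\ell_O=\sum_j\ell(r_j)$.

\begin{lem}\label{lem:slot}
If the intensities of $O$ at level $\cL$ are uniformly integrable as
$\Delta\downarrow0$, then
\begin{equation*}
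  \frac1T\sum_i\big(H(O_i|\cL_i)-c_\Delta\E|O_i|\big)
  =-\av{\ell_O}{\cL}+o(1).
\end{equation*}
\end{lem}
\begin{IEEEproof}
Call a term negligible if it is bounded by a constant times
$\Delta^2\ln(1/\Delta)$, uniformly in $i$. Let $\tilde O_i=O_i$ if
$|O_i|\le1$, and $\tilde O_i=0$ otherwise. The first two moments of
$|O_i-\tilde O_i|$ are at most a constant times $\Delta^2$. So
$H(O_i-\tilde O_i)$ is negligible, and we may replace $H(O_i|\cL_i)$ by
\begin{equation*}
  H(\tilde O_i|\cL_i)=-\E\Big[\sum_j\ell(p_j)+\ell(1-p)\Big].
\end{equation*}
Here $p_j$ is the conditional probability that $O_i$ is the $j$th unit
vector, and $p=\sum_jp_j$.

Let $m_j$ be the conditional mean of the $j$th component of $O_i$, and let
$\delta=m_j-p_j\ge0$. Both $\E\delta$ and $\E\delta^2$ are at most a
constant times $\Delta^2$, and
\begin{equation*}
  \ell(\delta)\le\ell(m_j)-\ell(p_j)\le\delta m_j\le\delta+\delta^2 .
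\end{equation*}
Since $\E\,\ell(\delta)\ge\ell(\E\delta)$, the difference
$\E[\ell(m_j)-\ell(p_j)]$ is negligible. Also
$p-p^2\le-\ell(1-p)\le p$. Thus, up to negligible terms and an error of at
most $\E p^2$,
\begin{equation*}
  H(O_i|\cL_i)=\E\sum_j\big(m_j-\ell(m_j)\big).
\end{equation*}
For $m_j=\Delta r_j$ we have
$m_j-\ell(m_j)=c_\Delta m_j-\Delta\ell(r_j)$. It remains to note that,
with $r=\sum_jr_j$, the errors $\E p^2$ add up to at most
$T\av{r\min\{1,\Delta r\}}{\cL}$. This tends to zero by uniform
integrability.
\end{IEEEproof}

\begin{lem}\label{lem:sum}
Let $O$ and $O'$ be observations, let $M$ be a message, and let
$\cL_i=(M,O_1^{i-1},{O'}_{i+1}^{\,n})$. If the intensities of both
observations at level $\cL$ are uniformly integrable, then
\begin{equation*}
  h(O|M)-h(O'|M)=\av{\ell_{O'}-\ell_O}{\cL}+o(1).
\end{equation*}
\end{lem}
\begin{IEEEproof}
The increments of $i\mapsto H(O_1^i,{O'}_{i+1}^{\,n}|M)$ are
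$H(O_i|\cL_i)-H(O'_i|\cL_i)$. Add them and apply Lemma~\ref{lem:slot}.
\end{IEEEproof}

To verify uniform integrability we use the following bound. If $S$
consists of the slot counts of a homogeneous Poisson process, and $s$ is
its intensity at level $\cL$, then
\begin{equation}\label{eq:ui}
  \Ent(s)\le\frac1T\sum_iI(S_i;\cL_i).
\end{equation}
This holds because a law of mean $u$ has relative entropy at least
$d(u\|v)$ with respect to the Poisson law of mean $v$. A bound on
$\Ent(s)$ that does not depend on $\Delta$ implies that $s$ is uniformly
integrable.

\section{Noncausal CSI with Several Receivers}\label{sec:bounds}

Let $K\ge2$ and $\mu>0$. Let $S_1,\dots,S_K$ be independent homogeneous
Poisson processes of intensity $\mu$, independent of the messages.
Receiver $k$ observes
\begin{equation}\label{eq:model}
  Y_k(t)=Z_k(t)+S_k(t),\qquad 0\le t\le T.
\end{equation}
Given the messages and the spurious counts, $Z_k$ is a Poisson process of
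intensity $x(t)+\lambda$.

There are independent, uniformly distributed messages $M_0,M_1,\dots,M_K$
of rates $R_0,R_1,\dots,R_K$. The encoder maps the messages and the entire
paths of $S_1,\dots,S_K$ to a waveform with values in $[0,A]$. Receiver
$k$ guesses $(M_0,M_k)$ from $Y_k$ alone. A rate tuple is achievable if
every receiver's average probability of error can be made to vanish as
$T\to\infty$. The capacity region is the closure of the set of achievable
tuples. The \emph{common-message capacity} $C_K$ is the largest $R_0$ in
this region.

Consider pairs of random variables $(z,s)$ such that
\begin{equation}\label{eq:pairs}
  \lambda\le z\le A+\lambda,\qquad s\ge0,\qquad \E s=\mu,\qquad
  \Ent(s)<\infty .
\end{equation}
Define
\begin{equation}\label{eq:Phi}
  \Phi_\kappa(z,s)=\Ent(z+s)-\kappa\Ent(s)+\frac1K\,\E\,g(z),
\end{equation}
and let $\mathsf R(\kappa)$ be the supremum of $\Phi_\kappa$ over all such
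pairs.

\begin{thm}\label{thm:bounds}
For every $K\ge2$, $A>0$, $\lambda\ge0$, and $\mu>0$,
\begin{equation*}
  \mathsf R(K)\le C_K\le\mathsf R(2-1/K).
\end{equation*}
Moreover, every achievable rate tuple satisfies
\begin{equation}\label{eq:outer}
  KR_0+R_1+\dots+R_K\le K\,\mathsf R(2-1/K).
\end{equation}
\end{thm}

\subsection{Proof of the Lower Bound}

We use one layer for all the receivers and a second, time-shared layer, as
was done for the Gaussian channel in \cite{kelw}; see also \cite{ps,nec}.
The second layer is matched to the spurious counts as in \cite{blw}.

By taking conditional expectations on finer and finer finite partitions,
we may assume that $z=z(W)$ and $s=s(W)$, where $W$ has a law $P_W$ of
finite support. We use on-off inputs that are constant on slots of length
$\Delta$. Each receiver records only whether a slot contains a count. The
state of a slot is $\xi\in\{0,1\}^K$, where $\xi_k$ indicates a spurious
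count at receiver $k$. This gives a DMC with states.

Divide a block of $n$ slots into $K$ equal segments. In segment $k$ we use
the following joint law. Given $\xi$, let $W$ have the law $P_W(w)$ if
$\xi=0$, and the law $P_W(w)s(w)/\mu$ otherwise. Let $\pi(\cdot|w)$ be the
law on $\{0,A\}$ of mean $z(w)-\lambda$. Put $\eta=(x+\lambda)/z(w)$, with
$\eta=1$ if $z(w)=0$. Given $(w,\xi)$, let $X$ have the law $\pi(x|w)$ if
$\xi_k=0$, and the law $\pi(x|w)\eta$ if $\xi_k=1$. We denote mutual
information under this joint law by $I_k$.

\begin{itemize}
\item \textbf{Codebook:} For each message, draw $e^{nB_0}$ sequences
$\mathbf w$ from the marginal law of $W$. For each $\mathbf w$ and each
$k$, draw $e^{nB_1/K}$ input sequences for segment $k$ from the conditional
law of $X$ given $W$.
\item \textbf{Encoder:} Among the sequences of the message, find a
$\mathbf w$ that is jointly typical with the states on every segment. On
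each segment, send one of its input sequences that is jointly typical with
$\mathbf w$ and the states.
\item \textbf{Decoder $k$:} Find the message that has a sequence
$\mathbf w$ and an input sequence for segment $k$ that are jointly typical
with the output on every segment.
\end{itemize}

By the covering and packing lemmas \cite{ek}, the probability of error
vanishes if $B_0>I_k(W;\xi)$, $B_1>I_k(X;\xi|W)$, and, for $j\ne k$,
\begin{equation*}
  R_0\Delta+B_0+\frac{B_1}K
  <\frac1K I_k(W,X;Y_k)+\frac{K-1}K I_j(W;Y_k).
\end{equation*}
To first order in $\Delta$, given $(W,X)$ in segment $k$, the events
$\xi_k=1$, $\xi_j=1$, and $Y_k=1$ have probabilities $s\eta\Delta$,
$s\Delta$, and $(z+s)\eta\Delta$. Given $W$ in segment $j$, the event
$Y_k=1$ has probability $(z+s)\Delta$. Under $P_W\pi$ we have
$\E[\eta|W]=1$. Hence, as $\Delta\downarrow0$,
\begin{align*}
  I_k(W;\xi)/\Delta&\to K\Ent(s), &
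  I_k(X;\xi|W)/\Delta&\to\E[s\,\ell(\eta)],\\
  I_j(W;Y_k)/\Delta&\to\Ent(z+s), &
  I_k(W,X;Y_k)/\Delta&\to\Ent(z+s)+\E[(z+s)\ell(\eta)].
\end{align*}
Since $\E[z\,\ell(\eta)]=\E\,g(z)$, every rate below $\Phi_K(z,s)$ is
achievable. \hfill$\blacksquare$

\subsection{Proof of the Upper Bound}\label{sub:converse}

Fix a code of duration $T$. Each receiver's probability of error depends
only on its own marginal channel. As in \cite{kelw}, we may therefore
assume that $Z_1=\dots=Z_K=Z$. From now on $Z$, $S_k$, and $Y_k$ denote
sequences of slot counts. As $\Delta\downarrow0$, the mutual information
$I(M_0,M_k;Y_k)$ tends to its continuous-time value. Put $\kappa=2-1/K$.
By Fano's inequality it suffices to prove that
\begin{equation}\label{eq:goal}
  \frac1T\sum_kI(M_0,M_k;Y_k)\le K\,\mathsf R(\kappa)+o(1).
\end{equation}

Let $\bar z$ be the expected number of counts of $Z$ per second.
Lemma~\ref{lem:slot}, Jensen's inequality, and $\ell\le\hat\ell$ give
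\begin{equation}\label{eq:basic}
\begin{gathered}
  h(Y_k)\le-\ell(\bar z+\mu)+o(1),\qquad h(S_k)=-\ell(\mu)+o(1),\\
  h(Z|X)\ge-\hat\ell(\bar z)+o(1).
\end{gathered}
\end{equation}
For each level used below, $\cL_i$ involves only $M_0$ and slots other
than $i$. Given the input waveform, $Z_i$ is independent of such an
$\cL_i$. Hence the intensity $z$ of $Z$ lies in $[\lambda,A+\lambda]$ and
has mean $\bar z$. The intensity of $S_k$ has mean $\mu$.

\emph{Step 1: reduction to one receiver.} Since $(Y_k,Z)$ and $(S_k,Z)$
determine each other,
\begin{equation*}
  H(Y_k|M_0,M_k)\ge H(S_k)+H(Z|M_0,M_k,S_k)-H(Z|Y_k,M_0).
\end{equation*}
The pairs $(M_k,S_k)$ are independent given $M_0$. Therefore
$\sum_kI(M_k,S_k;Z|M_0)\le H(Z|M_0)-H(Z|X)$, that is,
\begin{equation*}
  \sum_kH(Z|M_0,M_k,S_k)\ge(K-1)H(Z|M_0)+H(Z|X).
\end{equation*}
So the left-hand side of \eqref{eq:goal} is at most $\sum_k\Gamma_k$,
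where
\begin{equation}\label{eq:Gamma}
  \Gamma_k=h(Y_k)-h(S_k)+\frac1TH(Z|Y_k,M_0)
  -\frac{K-1}Kh(Z|M_0)-\frac1Kh(Z|X).
\end{equation}
The terms containing $c_\Delta$ cancel in \eqref{eq:Gamma}. We fix $k$,
drop it from the notation, and show that
$\Gamma\le\mathsf R(\kappa)+o(1)$.

\emph{Step 2: a thinned output.} Toss an independent fair coin for each
count of $Z$ and of $S$. Let $Z'$ and $S'$ consist of the counts that
receive heads. Put $S''=S-S'$ and $Y'=Z'+S'$. Given $Y$, the sequence $Y'$
is independent of $(M_0,Z,S)$. Define the levels
\begin{equation*}
  \cA_i=(M_0,Z_1^{i-1},{Y'}_{i+1}^{\,n}),\qquad
  \cB_i=(M_0,S_1^{i-1},{Y'}_{i+1}^{\,n}).
\end{equation*}
At either level, let $z$ and $s$ be the intensities of $Z$ and $S$, and
let $y=z+s$. Neither level involves the coins of slot $i$, so $Y'$ and
$S''$ have intensities $y/2$ and $s/2$.

Both $\cA_i$ and $\cB_i$ are functions of
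$(M_0,Z,Z',S',{S''}_1^{\,i-1})$. The process $S''$ is Poisson and
independent of $(M_0,S')$. By \eqref{eq:ui} and the chain rule,
\begin{equation*}
  \Ent(s/2)\le\frac1TI(S'';Z,Z'|M_0,S')\le\frac1TI(X;Z)\le C .
\end{equation*}
Thus all these intensities are uniformly integrable, and at either level
$(z,s)$ satisfies \eqref{eq:pairs}.

Apply Lemma~\ref{lem:sum} to $(Z,Y')$ and to $(S,Y')$, and subtract. The
difference $\ell(y/2)-\ell(y)/2$ is linear in $y$, so it has the same mean
at both levels. We obtain
\begin{equation}\label{eq:hZ}
  h(Z|M_0)=-\ell(\mu)+\av{\tfrac12\ell(y)-\ell(z)}{\cA}
  -\av{\tfrac12\ell(y)-\ell(s)}{\cB}+o(1).
\end{equation}

\emph{Step 3: the uncertainty about which counts are spurious.} We have
\begin{equation*}
  H(Z|Y,M_0)=\sum_iH(Z_i|Z_1^{i-1},Y,Y',M_0).
\end{equation*}
The variables in the $i$th conditioning determine $Y_i$, $\cA_i$, and
$\cB_i$. So, for $\cL=\cA$ and for $\cL=\cB$, the $i$th term is at most
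$H(Z_i,S_i|\cL_i)-H(Y_i|\cL_i)$. By Lemma~\ref{lem:slot},
\begin{equation}\label{eq:label}
  \frac1TH(Z|Y,M_0)\le\av{\ell(y)-\ell(z)-\ell(s)}{\cL}+o(1).
\end{equation}

\emph{Step 4: combining the bounds.} Use \eqref{eq:label} with weight
$1-\frac1{2K}$ at level $\cA$ and with weight $\frac1{2K}$ at level $\cB$.
Substitute this, \eqref{eq:basic}, and \eqref{eq:hZ} into
\eqref{eq:Gamma}. At each of the two levels, the coefficients of
$\ell(y)$, $\ell(s)$, and $\ell(z)$ come out as $\frac12$,
$-\frac\kappa2$, and $-\frac1{2K}$. Hence
\begin{align*}
  \Gamma&\le-\ell(\bar z+\mu)+\kappa\ell(\mu)+\frac1K\hat\ell(\bar z)
  +\frac12\sum_{\cL\in\{\cA,\cB\}}
  \av{\ell(y)-\kappa\ell(s)-\frac1K\ell(z)}{\cL}+o(1)\\
  &=\frac12\Phi_\kappa(z_\cA,s_\cA)+\frac12\Phi_\kappa(z_\cB,s_\cB)+o(1),
\end{align*}
where a subscript indicates the level of an intensity. This proves
\eqref{eq:goal}, and with it Theorem~\ref{thm:bounds}.
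\hfill$\blacksquare$

\section{Frequent Spurious Counts}\label{sec:strong}

\subsection{Deterministic Codes against Poisson States}

We now show that the bounds of Theorem~\ref{thm:bounds} meet once $\mu$
exceeds a finite threshold.

\begin{thm}\label{thm:strong}
Let $K\ge2$, $A>0$, and $\lambda\ge0$. If $\mu\ge(2K+1)(A+\lambda)$, then
the capacity region of the channel \eqref{eq:model} consists of the
nonnegative rate tuples with
\begin{equation}\label{eq:region}
  KR_0+R_1+\dots+R_K\le C .
\end{equation}
In particular, $C_K=C/K$. If instead $\mu<Kb$, which holds whenever
$\mu<K(A+\lambda)/e$, then $C_K>C/K$.
\end{thm}
\begin{IEEEproof}
A single receiver can be served at any rate below $C$. This is the result
of \cite{blw}, and it is also what our scheme gives for $K=1$ and
$(z,s)=(b,\mu)$. Giving receiver $k$ slightly more than the fraction
$(R_0+R_k)/C$ of the time therefore achieves the interior of
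\eqref{eq:region}.

For the converse, put $\kappa=2-1/K$. By \eqref{eq:outer} it suffices to
show that $\mathsf R(\kappa)\le C/K$. By \eqref{eq:pyth} and \eqref{eq:b},
\begin{equation*}
  \Phi_\kappa(z,s)\le\frac CK+\E\Big[d(z+s\|b+\mu)-\kappa\,d(s\|\mu)
  -\frac1Kd(z\|b)\Big].
\end{equation*}
We show that the expression in brackets is never positive. First note that
\begin{equation}\label{eq:cond}
  K(A+\lambda)\le b+(1-1/\kappa)\mu .
\end{equation}
Indeed, $b\ge(A+\lambda)/3$, $1-1/\kappa=(K-1)/(2K-1)$, and
$(2K+1)(K-1)\ge(2K-1)(K-\frac13)$ for $K\ge2$.

By \eqref{eq:dual} and the bound $d(z\|b)\ge(z-b)^2/(2(A+\lambda))$, every
real $a$ satisfies
\begin{align*}
  a(s-\mu)-\kappa\,d(s\|\mu)&\le\kappa\mu f(a/\kappa),\\
  a(z-b)-\frac1Kd(z\|b)&\le
  \min\Big\{\frac bKf(Ka),\ \frac K2(A+\lambda)a^2\Big\}.
\end{align*}
Applying \eqref{eq:dual} to $d(z+s\|b+\mu)$, we see that it is enough to
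prove
\begin{equation}\label{eq:scalar}
  \kappa\mu f(a/\kappa)
  +\min\Big\{\frac bKf(Ka),\ \frac K2(A+\lambda)a^2\Big\}\le(b+\mu)f(a).
\end{equation}
For $a\ge0$ the power series give $f(a)\ge a^2/2$ and
$f(a)-\kappa f(a/\kappa)\ge(1-1/\kappa)a^2/2$, so \eqref{eq:scalar}
follows from \eqref{eq:cond}. For $a\le0$ we use
$Kb+\mu/\kappa\le b+\mu$, which also follows from \eqref{eq:cond}. By
convexity,
\begin{equation*}
  be^{Ka}+\mu e^{a/\kappa}
  \ge(b+\mu)\exp\Big(a\,\frac{Kb+\mu/\kappa}{b+\mu}\Big)\ge(b+\mu)e^a .
\end{equation*}
Thus $(b+\mu)f(a)-\frac bKf(Ka)-\kappa\mu f(a/\kappa)$ is nonincreasing on
$a\le0$. It vanishes at zero, so \eqref{eq:scalar} holds there too.

For the last statement, let $(z,s)=(b,\mu)\pm t(1,\gamma)$ with equal
probabilities. As $t\to0$,
\begin{equation*}
  \Phi_K(z,s)=\frac CK+\frac{t^2}2\Big(\frac{(1+\gamma)^2}{b+\mu}
  -\frac{K\gamma^2}\mu-\frac1{Kb}\Big)+o(t^2).
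\end{equation*}
The maximum over $\gamma$ of the expression in parentheses is
$(b+\mu-\mu/K)^{-1}-(Kb)^{-1}$. This is positive when $\mu<Kb$, and then
$C_K\ge\mathsf R(K)>C/K$.
\end{IEEEproof}

\subsection{Random Codes against Arbitrary States}

Suppose next that an adversary chooses the spurious counts, at most
$\nu T$ at each receiver, and reveals them to the transmitter in advance.
Random codes are allowed, and the probability of error must vanish
uniformly over the adversary's choices. For one receiver and positive $A$,
$\lambda$, and $\nu$, the capacity is $C$ \cite[Theorem~1]{blw}.

\begin{cor}
If $\lambda>0$ and $\nu>(2K+1)(A+\lambda)$, then the random-coding capacity
region against this adversary is given by \eqref{eq:region}.
\end{cor}
\begin{IEEEproof}
For achievability, apply the one-receiver result on each time-sharing
segment. For the converse, draw the spurious counts as independent Poisson
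processes of intensity $(2K+1)(A+\lambda)$. They obey the adversary's
constraint with probability tending to one. A reliable random code thus
has a realization that is reliable on the channel \eqref{eq:model}, and
Theorem~\ref{thm:strong} applies.
\end{IEEEproof}

\section{Rare Spurious Counts}\label{sec:weak}

When $\mu$ is small compared with $K\lambda$, a different converse shows
that the lower bound of Theorem~\ref{thm:bounds} is tight and that its
second layer is not needed.

\begin{thm}\label{thm:weak}
Let $K\ge2$, $A>0$, and $0<\mu\le(K-1)\lambda/10$. Then
\begin{equation}\label{eq:weak}
\begin{split}
  C_K=\sup_{0<p,q<1}\bigg\{&(pA+\lambda+\mu)\,
  D\bigg(\Ber{\frac{p(A+\lambda)+q\mu}{pA+\lambda+\mu}}\bigg\|
  \Ber{p}\bigg)\\
  &-K\mu\,D\big(\Ber{q}\big\|\Ber{p}\big)\bigg\},
\end{split}
\end{equation}
where $\Ber{p}$ is the Bernoulli law and $D$ is relative entropy.
\end{thm}

Here $p$ is the duty cycle of the codeword, and $q$ is the fraction of the
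spurious counts at which the codeword is on. The choice $q=p$ ignores the
CSI. The choice $q=p(A+\lambda)/(pA+\lambda)$ is that of \cite{blw}. The
transmitter pays for matching $K$ streams while each receiver gains from
only one, which accounts for the factor $K$.

\begin{IEEEproof}
The expression in braces is $\Phi_K(z,s)$ for the pair that equals
$(A+\lambda,\mu q/p)$ with probability $p$ and
$(\lambda,\mu(1-q)/(1-p))$ otherwise. It is therefore achievable by
Theorem~\ref{thm:bounds}.

For the converse, fix a code and use the setting of
Section~\ref{sub:converse}. Write $M=M_0$ and $S=(S_1,\dots,S_K)$, and
define $p$ by $\bar z=pA+\lambda$. We may assume $0<p<1$, since otherwise
the input carries no information.

\emph{Step 1: constants.} Put
\begin{equation*}
  \epsilon=\frac\mu{\lambda+\mu},\quad L=\frac1{1-\epsilon/K},\quad
  \theta=\frac1{2L},\quad \omega=\frac{1-\epsilon}L,\quad
  \rho=K\omega-1 .
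\end{equation*}
We claim that
\begin{equation}\label{eq:constants}
  \frac{K-1}K\le\rho<K-1,\qquad 4\epsilon L^3(2-\omega)\le\rho .
\end{equation}
Let $Q=\mu/\lambda\le(K-1)/10$ and $v=1-\epsilon=1/(1+Q)$, so that
$\epsilon=Qv\le Q$. Then
\begin{equation*}
  \rho=v(K-1-\epsilon-Q)\ge0.8\,v(K-1)\ge8\epsilon .
\end{equation*}
Since $1/v\le(K+9)/10\le0.8K$ and $\omega<1$, the first part of
\eqref{eq:constants} holds. Next, $\epsilon/K\le v/10$, and
$(1-u)^{-3}\le1+4u$ for $0\le u\le0.1$. Hence $L^3\le1+0.4v$. Also
$L^3\omega\ge v$. So $4L^3(2-\omega)\le8-0.8v\le8$, which gives the second
part.

\emph{Step 2: the optimal matching.} For $c>0$ and
$z\in[\lambda,A+\lambda]$, let $\sigma(z)$ be the positive solution of
\begin{equation*}
  \sigma^K=c\,(z+\sigma).
\end{equation*}
It increases with $z$, and it increases continuously from $0$ to $\infty$
with $c$. Choose $c$ so that
$p\,\sigma(A+\lambda)+(1-p)\sigma(\lambda)=\mu$. Put
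$\gamma=\ln c+K-1$ and
\begin{gather*}
  m=\sigma(\lambda)\le\mu,\qquad \upsilon(z)=z+\sigma(z),\qquad
  \psi(z)=\ell(z+m),\\
  F(z)=\ell(\upsilon(z))-K\ell(\sigma(z))+\gamma\sigma(z).
\end{gather*}
The function $s\mapsto\ell(z+s)-K\ell(s)+\gamma s$ is stationary at
$\sigma(z)$. It therefore equals
$F(z)+d(z+s\|z+\sigma(z))-Kd(s\|\sigma(z))$, and \eqref{eq:dfacts} gives
\begin{equation}\label{eq:major}
  \ell(z+s)+\gamma s\le F(z)+K\ell(s)-(K-1)\,d(s\|\sigma(z)).
\end{equation}
The right-hand side of \eqref{eq:major} is convex in $s$.

The ratio $\sigma/\upsilon=c^{1/K}\upsilon^{1/K-1}$ decreases with $z$, so
$\sigma/\upsilon\le m/(\lambda+m)\le\epsilon$. Differentiation gives
$\upsilon'=(1-\sigma/(K\upsilon))^{-1}\in[1,L]$. It follows that
$z+m\le\upsilon(z)\le L(z+m)$. Since $F'=1+\ln\upsilon$, we obtain
\begin{gather}
  F''(z)\ge\frac1{L(z+m)}=2\theta\psi''(z)\ge\frac\omega z,
  \label{eq:convex}\\
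  \big|\sqrt{\upsilon(z)}-\sqrt{\upsilon(z')}\big|
  \le L\big|\sqrt{z+m}-\sqrt{z'+m}\big|.\label{eq:lip}
\end{gather}
Let $\hat F$ be the affine function that agrees with $F$ at $\lambda$ and
$A+\lambda$. By \eqref{eq:convex}, $F+\omega g$ is convex. As $g$ vanishes
at both endpoints,
\begin{equation}\label{eq:chord}
  F+\omega g\le\hat F .
\end{equation}
For $q=p\,\sigma(A+\lambda)/\mu$, the expression in braces in
\eqref{eq:weak} equals
\begin{equation}\label{eq:target}
  \hat F(\bar z)-\gamma\mu+K\ell(\mu)-\ell(\bar z+\mu).
\end{equation}
By Fano's inequality it suffices to show that
$\frac1{KT}\sum_kI(M;Y_k)$ is at most \eqref{eq:target} plus $o(1)$.

\emph{Step 3: a fictitious observer.} Add to $Z$ an independent Poisson
process of intensity $m$, and keep each count of the sum independently
with probability $\theta$. Call the result $P$. Define the levels
\begin{align*}
  \cA_{k,i}&=\big(M,P_1^{i-1},(Y_k)_{i+1}^n\big),\\
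  \cU_i&=(M,P_1^{i-1},S_{i+1}^n),\\
  \cV_i&=(M,P_1^{i-1},Z_{i+1}^n,S_{i+1}^n).
\end{align*}
Both $\cA_{k,i}$ and $\cU_i$ are functions of $\cV_i$, which is a function
of $(M,P,Z,S_{i+1}^n)$. By \eqref{eq:ui} and the chain rule, at each of
these levels the intensity $s_k$ of $S_k$ satisfies
$\Ent(s_k)\le I(S;P,Z|M)/T\le C$. So Lemma~\ref{lem:sum} applies.

The intensity of $P$ is $\theta(z+m)$. Thus
$\av{\ell_P}{\cL}=\av{\theta\psi(z)}{\cL}+c_0$ at each level, where
$c_0=(\bar z+\mu-\mu+m)\,\theta\ln\theta=(\bar z+m)\,\theta\ln\theta$. Put
$H_0=-h(P|M)-c_0$. Apply Lemma~\ref{lem:sum} with $O=P$ and with $O'$
equal to $Y_k$, to $S$, and to $(Z,S)$. Using \eqref{eq:basic} and
$h(Z,S|M)\ge h(S)+h(Z|X)$, we obtain, up to $o(1)$,
\begin{align}
  -h(Y_k|M)&=H_0+\av{\ell(z+s_k)-\theta\psi(z)}{\cA_k},\label{eq:A}\\
  H_0&=K\ell(\mu)+\Big\langle\theta\psi(z)-\sum_j\ell(s_j)
  \Big\rangle_{\cU},\label{eq:U}\\
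  H_0&\le K\ell(\mu)+\Big\langle g(z)+\theta\psi(z)-\sum_j\ell(s_j)
  \Big\rangle_{\cV}.\label{eq:V}
\end{align}
Weight \eqref{eq:U} by $1-\omega$ and \eqref{eq:V} by $\omega$, substitute
into \eqref{eq:A}, and average over $k$. The levels $\cU$ and $\cV$ do not
depend on $k$, so we may write $\sum_j\ell(s_j)$ as the average of
$K\ell(s_k)$. This is how the factor $K$ enters the converse. We get
\begin{equation}\label{eq:avg}
  \frac1{KT}\sum_kI(M;Y_k)\le K\ell(\mu)-\ell(\bar z+\mu)
  +\frac1K\sum_k\Theta_k+o(1),
\end{equation}
where
\begin{align*}
  \Theta_k={}&\av{\ell(z+s_k)-\theta\psi(z)}{\cA_k}
  +(1-\omega)\av{\theta\psi(z)-K\ell(s_k)}{\cU}\\
  &+\omega\av{g(z)+\theta\psi(z)-K\ell(s_k)}{\cV}.
\end{align*}
It remains to prove that $\Theta_k+\gamma\mu\le\hat F(\bar z)$. We fix $k$
and drop it from the notation.

\emph{Step 4: passing to the level $\cV$.} The pairs $(z_\cA,s_\cA)$ and
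$(z_\cU,s_\cU)$ are conditional expectations of $(z_\cV,s_\cV)$. For
$\cL\in\{\cA,\cU\}$ write $\sigma_\cL=\sigma(z_\cL)$,
$\upsilon_\cL=\upsilon(z_\cL)$, and
\begin{equation*}
  \beta_\cL=\E\,\psi(z_\cV)-\E\,\psi(z_\cL)
  =\E\,d(z_\cV+m\|z_\cL+m).
\end{equation*}
We have the three bounds
\begin{align*}
  \E\,\ell(z_\cA+s_\cA)+\gamma\mu
  &\le\E\big[F(z_\cA)+K\ell(s_\cV)-(K-1)d(s_\cV\|\sigma_\cA)\big],\\
  -\E\,\ell(s_\cU)&\le\E\big[d(s_\cV\|\sigma_\cU)-\ell(s_\cV)\big],\\
  \E F(z_\cA)&\le\E F(z_\cV)-2\theta\beta_\cA .
\end{align*}
The first follows from \eqref{eq:major} and Jensen's inequality. The
second is \eqref{eq:pyth}. The third holds because $F-2\theta\psi$ is
convex. When we substitute them into $\Theta$, the terms $\ell(s_\cV)$ and
$\psi(z_\cV)$ cancel. With \eqref{eq:chord} this leaves
\begin{equation}\label{eq:Theta}
  \Theta+\gamma\mu\le\hat F(\bar z)
  -\theta\big(\beta_\cA+(1-\omega)\beta_\cU\big)+\E\,\Xi,
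\end{equation}
where
\begin{equation*}
  \Xi=(K-1-\rho)\,d(s_\cV\|\sigma_\cU)-(K-1)\,d(s_\cV\|\sigma_\cA).
\end{equation*}

\emph{Step 5: bounding $\Xi$.} Put
\begin{equation*}
  \alpha=\frac{K-1}\rho,\qquad
  \chi=\frac{\alpha-1}K=\frac{1-\omega}\rho,\qquad
  \tau=\ln\frac{\upsilon_\cA}{\upsilon_\cU}.
\end{equation*}
By \eqref{eq:constants}, $1<\alpha\le K$. Also
$\sigma_\cA=\sigma_\cU e^{\tau/K}$. As a function of $s_\cV$, $\Xi$ is
concave and is largest at $\sigma_\cU e^{\alpha\tau/K}$. Hence
$\Xi\le\sigma_\cU G(\tau)$, where
\begin{equation*}
  G(\tau)=\rho e^{\alpha\tau/K}-(K-1)e^{\tau/K}+K-1-\rho .
\end{equation*}
Here $G(0)=0$ and
$G'(\tau)=\frac{K-1}K(e^{\alpha\tau/K}-e^{\tau/K})$. We claim that
\begin{equation}\label{eq:Xi}
  \Xi\le2\chi\epsilon\big(\sqrt{\upsilon_\cA}-\sqrt{\upsilon_\cU}\big)^2 .
\end{equation}

Let $\tau\ge0$. The convexity of $\alpha\mapsto e^{\alpha\tau/K}$ on
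$[1,K]$ gives
\begin{equation*}
  G'(\tau)\le\chi(e^\tau-e^{\tau/K})\le\chi(e^\tau-1)
  \le2\chi e^{\tau/2}(e^{\tau/2}-1).
\end{equation*}
So $G(\tau)\le2\chi(e^{\tau/2}-1)^2$, and \eqref{eq:Xi} follows from
$\sigma_\cU\le\epsilon\upsilon_\cU$.

Let $\tau<0$. Then $|G'(\tau)|\le\chi|\tau|$, so
$G(\tau)\le\chi\tau^2/2$. Also
$\sigma_\cU=\sigma_\cA e^{|\tau|/K}\le\epsilon\upsilon_\cA e^{|\tau|/2}$.
Now \eqref{eq:Xi} follows from
\begin{equation*}
  (e^{|\tau|/2}-1)^2=4e^{|\tau|/2}\sinh^2(\tau/4)
  \ge e^{|\tau|/2}\tau^2/4 .
\end{equation*}

Finally, let $e_\cL=\sqrt{z_\cV+m}-\sqrt{z_\cL+m}$. By \eqref{eq:dfacts},
$\E e_\cL^2\le\beta_\cL$. By \eqref{eq:lip} and the Cauchy--Schwarz
inequality,
\begin{equation*}
  \big(\sqrt{\upsilon_\cA}-\sqrt{\upsilon_\cU}\big)^2
  \le L^2(e_\cA-e_\cU)^2
  \le L^2\,\frac{2-\omega}{1-\omega}\big(e_\cA^2+(1-\omega)e_\cU^2\big).
\end{equation*}
Together with \eqref{eq:Xi} and \eqref{eq:constants}, this gives
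\begin{equation*}
  \E\,\Xi\le\frac{2\epsilon L^2(2-\omega)}\rho
  \big(\beta_\cA+(1-\omega)\beta_\cU\big)
  \le\theta\big(\beta_\cA+(1-\omega)\beta_\cU\big).
\end{equation*}
By \eqref{eq:Theta}, $\Theta+\gamma\mu\le\hat F(\bar z)$. Hence the
right-hand side of \eqref{eq:avg} is at most \eqref{eq:target} plus
$o(1)$, as required.
\end{IEEEproof}

In the ranges of Theorems~\ref{thm:strong} and~\ref{thm:weak} the capacity
equals the lower bound $\mathsf R(K)$. We do not know whether this is also
true for $(K-1)\lambda/10<\mu<(2K+1)(A+\lambda)$.

\end{document}
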